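# Sharp Interval Counts and Zero-Crossing Sampling for Critic-Free Policy Iteration on Controllable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critic-free policy iteration for continuous-time linear quadratic regulation can remain well posed when the joint regression does not identify the value matrix. Each unidentified direction may save one of the usual $n(n+1)/2+mn$ sampling intervals. We determine the largest possible saving for controllable plants with $n\ge2$ states, $m$ independent inputs, and exact data. If the exploration has a nondegenerate Brownian component and the sampling instants are stopping times, the answer is $n$. Sampling at the zeros of any one linear output attains it without a model: once $n(n-1)/2+mn$ such intervals are recorded, they almost surely determine every Kleinman update. If instead the exploration is analytic, the initial state is free, and the sampling instants are generic, the answer depends on the two largest controllability indices $\mu_1\ge\mu_2$. It is $\max\{\mu_2,\mu_1-1\}$ for $\mu_1\le3$ and $\max\{\mu_2,\mu_1-2\}$ for $\mu_1\ge4$. In this case the unidentified directions are spanned by one conserved quadratic form and its time derivatives.

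## I. INTRODUCTION

Policy iteration (PI) solves the continuous-time linear quadratic regulation problem through a sequence of Lyapunov equations [1]. Vrabie *et al.* [2] replaced these equations by integral identities along measured trajectories, and Jiang and Jiang [3] obtained an off-policy version that needs neither system matrix. Each sampling interval supplies one scalar equation in the $r=n(n+1)/2$ entries of the critic and the $mn$ entries of the actor. The usual rank condition therefore requires $r+mn$ intervals, which Gießler *et al.* [4] list as the minimum for this parameterization.

Wu, Zhu, and Su [5] removed the critic by projecting onto the null space of an endpoint matrix $\mathcal D$. Their actor rank condition recovers the Kleinman update even if $\operatorname{rank}\mathcal D<r$, and they extended this separation to zero-sum games in [6]. This prompts a quantitative question: *how much of the critic can an experiment leave unidentified while it still identifies the actor?*

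However, [5, Corollary 2] takes the rank deficiency as a hypothesis. It does not say which experiments produce it or how large it can be. Other work designs excitation for full rank [7] or reduces the number of unknowns in output regulation [8]. Level-crossing sampling [9] and event-triggered learning [10] schedule control updates, whereas here the events delimit the integration intervals. Parameterizations with one vector equation per interval can use as few as $n+m$ intervals [4], [11]. Our counts concern the regression of [5] and are not lower bounds for such other estimators.

For controllable plants and exact data, the contributions are the following.

- We describe the critic directions that stay hidden along a whole trajectory that identifies the actor. They form a single chain, and we find its maximal length exactly. This gives the least number of intervals for analytic exploration with generic sampling instants or a generic sampling period.
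- We show that, under exploration with a Brownian component, no causal sampler saves more than $n$ intervals, even with knowledge of the plant. A sampler that saves $n$ must place all its samples on one hyperplane.
- We give a model-free zero-crossing sampler that attains this bound almost surely whenever the crossings occur, as they do under Ornstein–Uhlenbeck exploration.

**Notation:** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices. The operators $\operatorname{vec}$ and $\operatorname{vech}$ denote vectorization and half-vectorization. A signal is *analytic* on an interval if it is real analytic on a neighborhood of it. The space $C_c^\infty(J)$ consists of the smooth $\mathbb R^m$-valued functions with compact support in $J$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

Consider $\dot x=Ax+Bu$ with cost $\int_0^\infty(x^TQx+u^TRu)\,dt$, where $Q\ge0$ and $R>0$. Data are recorded under $u=-Fx+v$, with $v$ measurable and locally bounded, so that

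$$\dot x=A_Fx+Bv,\qquad A_F=A-BF. \tag{1}$$

**Assumption 1.** We have $n\ge2$ and $\operatorname{rank}B=m$. The pair $(A,B)$ is controllable, $(A,Q^{1/2})$ is detectable, and $A_F$ is Hurwitz.

This assumption is in force throughout. It makes $\mathcal L_F(P)=A_F^TP+PA_F$ invertible on $\mathbb S^n$. Let $\mu_1\ge\dots\ge\mu_m\ge1$ be the controllability indices, and put $\mu_2=0$ if $m=1$.

For a grid $\tau=\{t_0<\dots<t_N\}$, define

$$X_j=\int_{t_{j-1}}^{t_j}xx^Tdt,\qquad Z_j=\int_{t_{j-1}}^{t_j}vx^Tdt,\qquad D_j=xx^T\Big|_{t_{j-1}}^{t_j}.$$

Let $\mathcal D=[\operatorname{vech}D_1\ \cdots\ \operatorname{vech}D_N]$, and let the columns of $W=[w_{j\ell}]$ be an orthonormal basis of $\ker\mathcal D$. Put $\bar X_\ell=\sum_jw_{j\ell}X_j$ and $\bar Z_\ell=\sum_jw_{j\ell}Z_j$, and let $\mathcal Z$ have rows $\operatorname{vec}(\bar Z_\ell)^T$. The critic-free update solves, for all $\ell$,

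$$2\operatorname{Tr}\!\big([(K_k-F)\bar X_\ell+\bar Z_\ell]^TRK_{k+1}\big)=\operatorname{Tr}\!\big((Q+K_k^TRK_k)\bar X_\ell\big). \tag{2}$$

By [5, Theorems 2 and 3], for stabilizing $K_k$, equation (2) has a unique solution if and only if

$$\operatorname{rank}\mathcal Z=mn. \tag{3}$$

That solution is the Kleinman update, so the iterates started at $K_0=F$ converge to the optimal gain.

We call $s=r-\operatorname{rank}\mathcal D$ the *critic deficiency*. Since $\mathcal Z$ has $N-r+s$ rows, (3) requires

$$N\ge r+mn-s. \tag{4}$$

The problem is to find the largest $s$ and the least $N$ compatible with (3). Table I collects the answers, with $\kappa^*$ defined in (6).

**Table I. Critic deficiency and number of intervals**

| Exploration | Sampling instants | Largest $s$ | Least $N$ | Result |
|---|---|---|---|---|
| Fixed; generic plant and initial state | Fixed | $0$ | $\ge r+mn$ | Proposition 1(i) |
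| Analytic, tailored to the plant | Generic | $\kappa^*$ | $r+mn-\kappa^*$ | Corollary 1 |
| With a Brownian component | Causal | $n$ | $r+mn-n$ | Theorems 3 and 4 |
| Tailored to the plant and the grid | Fixed | $r$ | $mn$ | Proposition 1(ii) |

## III. CRITIC DEFICIENCY IN CRITIC-FREE PI

We first express both ranks through functions that are constant on the grid. For $(P,G)\in\mathbb S^n\times\mathbb R^{m\times n}$, let

$$f_{P,G}(t)=x^T(t)Px(t)+2\int_0^tv^TGx\,dt'.$$

For a set $J$ of times, define

$$\mathcal E(J)=\{(P,G):f_{P,G}\text{ is constant on }J\},\qquad \mathcal H(J)=\{P:(P,0)\in\mathcal E(J)\}.$$

**Lemma 1.** *We have $s=\dim\mathcal H(\tau)$. Condition (3) holds if and only if $\mathcal E(\tau)=\mathcal H(\tau)\times\{0\}$.*

*Proof.* The $j$th increment of $f_{P,G}$ is $\operatorname{Tr}(PD_j)+2\operatorname{Tr}(G^TZ_j)$. Thus $\mathcal H(\tau)$ is the annihilator of the $D_j$, which gives the first claim. Next, $\mathcal Z\operatorname{vec}G=0$ means that the vector $(\operatorname{Tr}(G^TZ_j))_j$ lies in $(\ker\mathcal D)^\perp=\operatorname{im}\mathcal D^T$. This holds exactly when $(P,G)\in\mathcal E(\tau)$ for some $P$. ∎

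### A. Generic Sampling Instants

**Definition 1.** A trajectory of (1) on $I=[0,T]$ is *informative* if (3) holds for some grid in $I$. Its *hidden critic space* is $\mathcal H=\mathcal H(I)$, and $\kappa=\dim\mathcal H$.

**Lemma 2.**

*(i) A trajectory is informative if and only if every $(S,E)\in\mathbb S^n\times\mathbb R^{m\times n}$ with $x^TSx+2v^TEx=0$ almost everywhere on $I$ has the form $(\mathcal L_F(P),B^TP)$. Such a $P$ belongs to $\mathcal H$.*

*(ii) Suppose the trajectory is informative and $v$ is analytic, and fix $N$. For almost every grid in $I$, condition (3) holds if and only if $N\ge r+mn-\kappa$, and then $s=\kappa$. The same is true of the grids $t_j=j\Delta$ for all but finitely many $\Delta\in(0,T/N]$.*

*Proof.* We have

$$\dot f_{P,G}=x^T\mathcal L_F(P)x+2v^T(B^TP+G)x,$$

and the map $(P,G)\mapsto(\mathcal L_F(P),B^TP+G)$ is bijective. The property in (i) therefore says that $\mathcal E(I)=\mathcal H\times\{0\}$. Now $\mathcal E(I)\subseteq\mathcal E(\tau)$, with equality for a grid that minimizes $\dim\mathcal E(\tau)$. Lemma 1 gives (i).

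For (ii), consider a $p$-dimensional space of analytic functions that contains the constants, and let $k=\min(p,N+1)$. Choose $g_1,\dots,g_k$ in it with distinct orders of vanishing $0=o_1<\dots<o_k$ at zero and leading coefficients one. Then

$$\det[g_i(j\Delta)]_{1\le i\le k,\ 0\le j<k}=\Delta^{\sum o_i}\big(\det[j^{o_i}]+O(\Delta)\big),$$

and the generalized Vandermonde determinant on the right is nonzero. By analyticity, evaluation on the grid has rank $k$ outside the stated exceptional sets.

Apply this to the span of $1$ and all $f_{P,G}$, of dimension $1+r+mn-\kappa$, and to the span of $1$ and all $f_{P,0}$, of dimension $1+r-\kappa$. We obtain

$$\dim\mathcal E(\tau)=\max(r+mn-N,\kappa),\qquad \dim\mathcal H(\tau)=\max(r-N,\kappa).$$

These agree exactly when $N\ge r+mn-\kappa$. ∎

Informativity forces a rigid structure on $\mathcal H$.

**Theorem 1.** *Every informative trajectory has $\kappa\le\mu_1$. If $\kappa\ge1$, there is $P_0\in\mathbb S^n$ such that*

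$$x^TP_0x\equiv1,\qquad P_0A_F^iB=0\quad(0\le i\le\kappa-2),$$

*and $P_0,\mathcal L_F(P_0),\dots,\mathcal L_F^{\kappa-1}(P_0)$ is a basis of $\mathcal H$.*

*Proof.* For $P\in\mathcal H$, let $\nu(P)$ be the constant value of $x^TPx$. Define the decreasing spaces

$$\mathcal H^j=\{P\in\mathcal H:PA_F^iB=0\text{ for }0\le i<j\}.$$

Then $\mathcal H^0=\mathcal H$, and controllability gives $\mathcal H^{\mu_1}=\{0\}$. We claim that

$$\mathcal L_F(\mathcal H^{j+1})=\mathcal H^j\cap\ker\nu. \tag{5}$$

Both inclusions use the identity $\mathcal L_F(P)A_F^iB=A_F^TPA_F^iB+PA_F^{i+1}B$.

If $P\in\mathcal H^{j+1}$, then $PB=0$, and differentiating $x^TPx$ gives $x^T\mathcal L_F(P)x\equiv0$. The identity shows that $\mathcal L_F(P)\in\mathcal H^j$.

Conversely, let $S\in\mathcal H^j\cap\ker\nu$. Lemma 2(i), applied to $(S,0)$, gives $P\in\mathcal H$ with $S=\mathcal L_F(P)$ and $PB=0$. The identity and induction on $i$ give $PA_F^iB=0$ for $i\le j$. This proves (5).

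Let $k\le\mu_1$ be the least index for which $\nu$ vanishes on $\mathcal H^k$. By (5), $\dim\mathcal H^j-\dim\mathcal H^{j+1}$ equals one for $j<k$ and zero for $j\ge k$. Hence $\mathcal H^k=\{0\}$ and $\kappa=k$.

If $\kappa\ge1$, choose $P_0\in\mathcal H^{\kappa-1}$ with $\nu(P_0)=1$. Then (5) gives $\mathcal H^j=\mathbb RP_0\oplus\mathcal L_F(\mathcal H^{j+1})$ for $j<\kappa$. Downward induction gives the basis. ∎

The maximal length of the chain turns out to be

$$\kappa^*=\begin{cases}\max\{\mu_2,\mu_1-1\},&\mu_1\le3,\\ \max\{\mu_2,\mu_1-2\},&\mu_1\ge4.\end{cases} \tag{6}$$

To prove this, we use Brunovský coordinates [12] and the language of quadratic differential forms [13]. After an invertible linear change $(x,v)\mapsto(Mx,Lx+Vv)$, the state consists of the derivatives $y_i^{(a)}$, $0\le a<\mu_i$, of $m$ scalar *channels*. The inputs are the $y_i^{(\mu_i)}$, and any smooth channels define a trajectory.

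A *form* is a homogeneous quadratic polynomial in the symbols $y_i^{(a)}$, and $\partial$ denotes formal time differentiation. We use the following terms.

- A *state form* is one of the forms $x^TPx$.
- An *admissible form* is one of the forms $x^TSx+2v^TEx$. These are spanned by the products $y_i^{(a)}y_j^{(b)}$ with $a<\mu_i$ and $b\le\mu_j$.
- An *exact form* is one that equals $\partial\Psi$ for some form $\Psi$.
- A *relation* is an admissible form that vanishes almost everywhere along the trajectory.

If $y_i^{(a)}$ is the highest derivative of $y_i$ in $\Psi$, then $y_i^{(a+1)}$ occurs in $\partial\Psi$. So $\partial\Psi$ is admissible only if $\Psi$ is a state form. Lemma 2(i) now reads: *a trajectory is informative if and only if all its relations are exact.*

**Theorem 2.** *For every plant satisfying Assumption 1 and every $T>0$, the maximum of $\kappa$ over informative trajectories with free initial state is $\kappa^*$. It is attained with an analytic $v$.*

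*Proof.* **Step 1: upper bound.** Suppose $\kappa>\kappa^*$, and let $\Psi_0=x^TP_0x$ be as in Theorem 1. The space $\operatorname{im}[B\ \cdots\ A_F^{\kappa-2}B]$ is spanned by the directions of the top $\kappa-1$ state coordinates of each channel. Thus $\Psi_0$ involves only the $y_i^{(a)}$ with $a\le\mu_i-\kappa$. Since $\kappa>\mu_2$, it involves only $y=y_1$. Also $\mu_1\ge2$, because $\mu_1>\mu_2$ and $n\ge2$.

Exact forms have zero mean along $y=\cos\omega t$ for every $\omega$. If $\kappa=\mu_1$, then $y$ is constant. So $(y')^2$ is a relation that is not exact, a contradiction.

The remaining possibility is $\kappa=\mu_1-1$ with $\mu_1\ge4$. Then $y\in C^3$ and

$$\Psi_0=\alpha y^2+2\beta yy'+\gamma(y')^2\equiv1.$$

Suppose $\beta=0$. Then $y'(\alpha y+\gamma y'')=0$. On the open set where the second factor is nonzero, $y'=0$ and hence $y''=0$. Therefore $y''(\alpha y+\gamma y'')$ is a relation. Its mean along $\cos\omega t$ is $(\gamma\omega^4-\alpha\omega^2)/2$, so it is not exact, a contradiction.

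Suppose $\beta\ne0$. With $k=\alpha y+\beta y'$ and $\ell=\beta y+\gamma y'$, we have

$$ky+\ell y'=1,\qquad ky'+\ell y''=0.$$

At a zero of $\ell$ these would give $y\ne0$ and $y'=0$, so that $\ell=\beta y\ne0$. Hence $\ell$ never vanishes. Put $\sigma=y'/\ell$. Then

$$y=\ell(1-\gamma\sigma)/\beta,\qquad y'=\ell\sigma,\qquad y''=-k\sigma=\ell q_2(\sigma),$$

where $q_2$ is a polynomial of degree at most two. With $g=\beta\sigma+\gamma q_2$, we get $\ell'=\ell g$ and $\sigma'=q_2-\sigma g$. Consequently $y^{(j)}=\ell q_j(\sigma)$, where

$$q_{j+1}=gq_j+(q_2-\sigma g)\frac{dq_j}{d\sigma}.$$

The degrees of $q_0,\dots,q_4$ are at most $1,1,2,4,6$.

Consider the thirteen admissible monomials $y^{(i)}y^{(j)}$ with $0\le i\le j\le4$ and $(i,j)\ne(3,4),(4,4)$. Each equals $\ell^2$ times a polynomial in $\sigma$ of degree at most eight. They therefore satisfy at least $13-9=4$ independent relations.

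By Lemma 2(i) and Theorem 1, every relation is a combination of the forms $\partial^j\Psi_0$, $j\ge1$. The highest derivative in $\partial^j\Psi_0$ is $y^{(j+1)}$, with coefficient $2\ell$. So at most three independent relations have order at most four. This contradiction proves $\kappa\le\kappa^*$.

**Step 2: reduction for the lower bound.** In each construction below, the channels have the form $y(t)=\Xi(t,\theta(t))$, with $\Xi$ analytic and $\theta$ an arbitrary smooth vector function. One or two channels are *constrained*. Each of the others is *free*, meaning that it equals its own component of $\theta$. Call an identity *universal* if it holds on $I$ for every $\theta$.

Some polynomial $\theta$ has only universal relations. Indeed, evaluation of admissible forms at time $t$ is a linear functional that depends continuously on $t$ and on $\eta=(\theta(t),\dots,\theta^{(\mu_1)}(t))$. Choose finitely many pairs $(t,\eta)$ whose functionals form a basis of the span of all these functionals. Perturb the times to make them distinct, and take a Hermite interpolant.

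It now suffices to check two properties.

- **(P1)** The derivatives $y_i^{(a)}$, $a\le\mu_i$, of the constrained channels satisfy no nontrivial universal linear identity.
- **(P2)** Every universal relation in the constrained channels alone is exact.

The derivatives of the free channels take arbitrary values at any given time. So a universal relation has no term quadratic in them and, by (P1), no term linear in them. By (P2) it is exact. The polynomial $\theta$ thus gives an informative analytic trajectory.

**Step 3: $\kappa\ge\mu_2$ is attainable when $m\ge2$.** Take $y_1=e^{\theta_1}$ and $y_2=e^{-\theta_1}$. Testing with $\theta_1=\alpha+\lambda t$ for all $\alpha,\lambda$ gives (P1).

Adding constants to $\theta_1$ splits a universal relation into three universal relations: one in $y_1$, one in $y_2$, and a mixed one. The first two vanish for every positive smooth function, so they are zero. Write the mixed one as $\sum\phi_{ab}y_1^{(a)}y_2^{(b)}$, and put $\phi(\zeta_1,\zeta_2)=\sum\phi_{ab}\zeta_1^a\zeta_2^b$. The choice $\theta_1=\lambda t$ gives $\phi(\lambda,-\lambda)=0$. Hence $\zeta_1+\zeta_2$ divides $\phi$, and the form is exact. This proves (P2).

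The independent state forms $\partial^j(y_1y_2)$, $0\le j<\mu_2$, are all constant along the trajectory.

**Step 4: $\kappa\ge\mu_1-2$ is attainable when $\mu_1\ge4$.** Let $z'=e^{-z^2/2}$ with $z(0)=0$. Then $z$ is an analytic increasing bijection of $\mathbb R$. Take $y=y_1=e^{z^2/2}$, so that $y'=z$ and $yy''=1$. By induction,

$$y^{(a)}=e^{(1-a)z^2/2}p_a(z),\qquad p_0=1,\qquad p_{a+1}=\frac{dp_a}{dz}+(1-a)zp_a.$$

Here $p_1=z$, and $p_a$ has degree exactly $a-2$ for $a\ge2$. The functions $e^{jz^2/2}$, $j\in\mathbb Z$, are linearly independent over the polynomials. This gives (P1). It also splits each relation into relations of fixed *weight* $d$, where $y^{(a)}y^{(b)}$ has weight $a+b$. By analyticity these hold on all of $\mathbb R$.

Modulo exact forms, $y^{(a)}y^{(b)}\equiv-y^{(a+1)}y^{(b-1)}$ and $y^{(a)}y^{(a+1)}\equiv0$. So forms of odd weight are exact. A form of even weight $d$ equals $\partial\Psi+\gamma(y^{(d/2)})^2$, with $\Psi$ of weight $d-1$.

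There are no nonzero relations of weight $0$ or $2$, since $y^2>0$, $yy''=1$, and $(y')^2=z^2$. For $d\ge4$, the value of $\Psi$ is $e^{(3-d)z^2/2}$ times a polynomial in $z$, and tends to zero as $t\to\pm\infty$. Integrating the relation over $\mathbb R$ gives $\gamma=0$. This proves (P2).

The independent state forms $\partial^j(yy'')$, $0\le j\le\mu_1-3$, are constant.

**Step 5: $\kappa\ge\mu_1-1$ is attainable when $\mu_1\in\{2,3\}$.** Let $p'=p^3/(1+p^2)$ with $p(0)=1$. The solution is positive and global, since $|p'|\le|p|$. Take $y=y_1=p-1/p$ and put $\rho=p^2$. Then

$$(y,y',y'',y''')=p\left(1-\frac1\rho,\ 1,\ \frac{\rho}{1+\rho},\ \frac{\rho^2(3+\rho)}{(1+\rho)^3}\right).$$

Comparing poles gives (P1). Moreover, $\Psi_0=(y')^2-yy'\equiv1$.

The admissible forms in $y$ lie in the span of the nine monomials $y^{(i)}y^{(j)}$ with $i\le2$ and $j\le3$. The products $y^2$, $yy'$, $(y')^2$ span the same space as $\rho,1,1/\rho$. The products $y'y''$, $(y'')^2$, $y'y'''$, $y''y'''$ have poles of orders $1,2,3,4$ at $\rho=-1$. These seven functions are independent, so $\partial\Psi_0$ and $\partial^2\Psi_0$ span all vanishing combinations of the nine monomials. This proves (P2).

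The independent state forms $\partial^j\Psi_0$, $0\le j\le\mu_1-2$, are constant. Steps 3–5 cover every case of (6). ∎

**Corollary 1.** *For every analytic exploration on $I$, every initial state, and every $N<r+mn-\kappa^*$, condition (3) fails for almost every grid and for all but finitely many sampling periods. For a suitable analytic exploration and initial state, (3) holds with $N=r+mn-\kappa^*$ for almost every grid and for all but finitely many periods.*

*Proof.* If the trajectory is not informative, (3) fails on every grid. Otherwise, combine Lemma 2(ii) with Theorem 2. ∎

**Remark 1.** The lower bound on $N$ covers sums of sinusoids. A generic plant has $\mu_1=\lceil n/m\rceil$, so signal design alone hides at most $\lceil n/m\rceil$ of the $r$ critic directions. The extremal signals in the proof depend on the plant and are not claimed to be sums of sinusoids.

### B. Causal Sampling and Zero Crossings

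We now let the sampling instants depend on the trajectory.

**Assumption 2.** The exploration satisfies $dv=b\,dt+\Sigma\,dw$. Here $w$ is an $m$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions, and $\Sigma$ is constant and invertible. The drift $b$ is progressively measurable and almost surely locally square integrable. The values $x(0)$ and $v(0)$ are $\mathcal F_0$-measurable.

The drift may use feedback and full knowledge of the plant, and $\Sigma$ may be arbitrarily small. Both $x$ and $v$ are still recorded exactly. A *causal sampler* is a sequence of stopping times that is strictly increasing while finite.

Write $x_h$ for the zero-state response of (1) to an input $h$. For $c\ne0$, let

$$\mathcal S_c=\{ca^T+ac^T:a\in\mathbb R^n\}.$$

This $n$-dimensional space consists of the quadratic forms that vanish on $c^\perp$.

The next lemma is a version of the path-independence criterion in [13].

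**Lemma 3.** *If $G\ne0$ and $L>0$, some $h\in C_c^\infty((0,L))$ satisfies $x_h(L)=0$ and $\int_0^Lh^TGx_h\,dt\ne0$.*

*Proof.* Call $h\in C_c^\infty((0,L))$ a *loop* if $x_h(L)=0$. If the claim fails, polarization gives

$$\int_0^L(g^TGx_h+h^TGx_g)\,dt=0$$

for all loops $g,h$. Let $J=(L/3,2L/3)$ and $\xi\in\mathbb R^n$. By controllability, some loop $h$ has $h=0$ and $x_h(t)=e^{A_Ft}\xi$ on $J$.

Every $g\in C_c^\infty(J)$ with $\int e^{-A_Ft}Bg\,dt=0$ is a loop whose response vanishes outside $J$. Hence $\int g^TGe^{A_Ft}\xi\,dt=0$ for all such $g$. This functional of $g$ is therefore a combination of the $n$ constraints, that is,

$$Ge^{A_Ft}\xi=B^Te^{-A_F^Tt}\eta\quad\text{on }J$$

for some $\eta$. The exponents on the two sides lie in opposite open half-planes, so both sides vanish identically. Thus $G\xi=0$ for every $\xi$, a contradiction. ∎

We also need an avoidance result of Bulinskaya type (compare [14]).

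**Lemma 4.** *Let Assumption 2 hold and let $t_*$ be a stopping time. The following hold almost surely on $\{t_*<\infty\}$.*

*(i) Let $Y\subset\mathbb R^n$ be the common zero set of finitely many polynomials with $\mathcal F_{t_*}$-measurable coefficients. If $\dim Y\le n-2$, then $x(t)\notin Y$ for all $t>t_*$.*

*(ii) Let $c\ne0$ and let $(P,G)\notin\mathcal S_c\times\{0\}$ be $\mathcal F_{t_*}$-measurable. Then no $t>t_*$ satisfies both $c^Tx(t)=0$ and $f_{P,G}(t)=f_{P,G}(t_*)$.*

*Proof.* For an integer $k$, switch off the drift when $\int_0^t|\Sigma^{-1}b|^2$ reaches $k$. By the theorems of Novikov and Girsanov [15, Section 3.5], the modified exploration is driftless under an equivalent measure. On any bounded interval it agrees with the original one for all large $k$. So we may assume $b=0$.

By the strong Markov property, we may also take $t_*=0$ and treat $x(0),v(0),Y,P,G$ as deterministic. By countable covering, it suffices to prove each claim for $t$ in a deterministic neighborhood of an arbitrary $L>0$.

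Given independent $h_1,\dots,h_p\in C_c^\infty((0,L))$, orthogonal projection in the Cameron–Martin space gives

$$v=\tilde v+\sum_i\theta_ih_i,$$

where $\theta$ is a nondegenerate Gaussian vector independent of the continuous process $\tilde v$. Condition on $\tilde v$. Then $x=\tilde x+\sum_i\theta_ix_{h_i}$ with $\tilde x\in C^1$. We show that the offending $\theta$ form a Lebesgue null set.

For (i), choose $p=n$ inputs such that $M(t)=[x_{h_1}(t)\ \cdots\ x_{h_n}(t)]$ is invertible at $L$, and hence near $L$. The offending $\theta$ lie in the image of the $C^1$ map

$$(t,\xi)\mapsto M(t)^{-1}(\xi-\tilde x(t)),\qquad \xi\in Y.$$

The set $Y$ is a finite union of manifolds of dimension at most $n-2$ [16], so this image is null in $\mathbb R^n$.

For (ii), choose $h_1$ with $c^Tx_{h_1}(L)=1$. Choose $h_2$ with $c^Tx_{h_2}(L)=0$ and

$$\gamma:=x_{h_2}^T(L)Px_{h_2}(L)+2\int_0^Lh_2^TGx_{h_2}\,dt\ne0.$$

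If $G\ne0$, Lemma 3 supplies $h_2$. If $G=0$, controllability supplies it, because $P\notin\mathcal S_c$. These two inputs are independent.

Near $L$, the equation $c^Tx(t)=0$ reads $\theta_1=\alpha(t)+\lambda(t)\theta_2$. Here $\alpha,\lambda\in C^1$, and $\lambda$ is deterministic with $\lambda(L)=0$. The second equation then becomes

$$a_2(t)\theta_2^2+a_1(t)\theta_2+a_0(t)=0.$$

Its coefficients are $C^1$, and $a_2$ is deterministic with $a_2(L)=\gamma$. Where $a_2\ne0$, its real roots lie on three $C^1$ graphs: that of $-a_1/(2a_2)$, and those of the two simple roots over the open set where the discriminant is positive. So the offending $\theta$ lie on countably many $C^1$ curves, which are null in $\mathbb R^2$. ∎

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix any causal sampler. Almost surely, whenever $t_N<\infty$ and (3) holds,*

$$s\le n\qquad\text{and}\qquad N\ge\frac{n(n-1)}2+mn.$$

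*If equality holds in either bound, then $x(t_0),\dots,x(t_N)$ lie in one hyperplane through the origin.*

*Proof.* Put $\mathcal H_j=\mathcal H(\{t_0,\dots,t_j\})$ and

$$g_P(\xi)=\xi^TP\xi-x^T(t_0)Px(t_0).$$

Let $Y_j$ be the common zero set of the $g_P$ with $P\in\mathcal H_j$. It is determined at time $t_j$.

Condition (3) requires $\ker\mathcal D\ne\{0\}$. So some $D_{j+1}$, $0\le j<N$, lies in the span of its predecessors, and this implies $x(t_{j+1})\in Y_j$. By Lemma 4(i), applied to each $j$, almost surely $\dim Y_j\ge n-1$.

If $\dim\mathcal H_j\le1$, then $s\le1<n$. Suppose $\dim\mathcal H_j\ge2$. Polynomials with no common factor have a common zero set of dimension at most $n-2$. Hence the $g_P$, $P\in\mathcal H_j$, share a nonconstant real factor. They cannot share a quadratic one, because they are not all proportional. So they share an affine factor $c^T\xi-\gamma$.

Each $g_P$ is even and is therefore also divisible by $c^T\xi+\gamma$. If $\gamma\ne0$, the product would be a common quadratic factor. Thus $\gamma=0$. It follows that $x^T(t_0)Px(t_0)=0$ and $P\in\mathcal S_c$ for all $P\in\mathcal H_j$. Hence $s=\dim\mathcal H_N\le n$, and (4) gives the bound on $N$.

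Equality in either bound forces $\mathcal H_N=\mathcal H_j=\mathcal S_c$. Taking $P=cc^T$ shows that $(c^Tx(t_i))^2=(c^Tx(t_0))^2=0$ for all $i\le N$. ∎

The equality case suggests the following procedure.

---

**Algorithm 1: Critic-Free PI With Zero-Crossing Sampling**

**Input:** Stabilizing gain $F$, any $c\ne0$, dwell time $\Delta>0$, and an exploration satisfying Assumption 2.

1. Apply $u=-Fx+v$ and set $t_0=\inf\{t\ge0:c^Tx(t)=0\}$.
2. Set $N=n(n-1)/2+mn$. For $j=1,\dots,N$, set $t_j=\inf\{t\ge t_{j-1}+\Delta:c^Tx(t)=0\}$ and record $X_j,Z_j,D_j$.
3. Compute $W$, $\bar X_\ell$, and $\bar Z_\ell$.
4. Iterate (2) from $K_0=F$.

---

**Theorem 4.** *Under Assumptions 1 and 2, almost surely on $\{t_N<\infty\}$, the data of Algorithm 1 satisfy (3) with $s=n$, and the algorithm generates the Kleinman sequence. For the exploration $dv=-v\,dt+\Sigma\,dw$, we have $t_N<\infty$ almost surely.*

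*Proof.* Put $\mathcal E_j=\mathcal E(\{t_0,\dots,t_j\})$. Each $\mathcal E_j$ contains $\mathcal S_c\times\{0\}$. Also $\dim\mathcal E_0=r+mn=N+n$, and each interval imposes at most one new linear condition.

For $j<N$, we can therefore choose $(P,G)\in\mathcal E_j$ outside $\mathcal S_c\times\{0\}$. Gaussian elimination makes this choice $\mathcal F_{t_j}$-measurable. By Lemma 4(ii), almost surely $(P,G)\notin\mathcal E_{j+1}$. The dimension thus drops at every step, and $\mathcal E_N=\mathcal S_c\times\{0\}$. Lemma 1 gives (3) and $s=n$.

If $b=-v$, then $(x,v)$ is a stable linear diffusion that is controllable from its noise. For fixed $t'$, the conditional law of $c^Tx(t)$ given $\mathcal F_{t'}$ converges to a nondegenerate centered Gaussian as $t\to\infty$. Let $\Omega_+$ be the event that $c^Tx(t)>0$ for all large $t$. Fatou's lemma gives $\Pr(\Omega_+\mid\mathcal F_{t'})\le1/2$ for every $t'$, and Lévy's zero–one law gives $\Pr(\Omega_+)=0$. The same holds for the negative sign. So $c^Tx$ has arbitrarily late zeros. ∎

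**Remark 2.** Algorithm 1 can monitor a single state coordinate. It uses fewer intervals than the joint regression of [3] has unknowns, so it realizes the situation of [5, Corollary 2] on every plant satisfying Assumption 1. The guarantee concerns exact rank and does not quantify conditioning or timing errors.

### C. The Two Extreme Designs

**Proposition 1.**

*(i) Fix $v$ and a grid. For Lebesgue almost every $(A_F,B,x(0))$, condition (3) implies $s=0$.*

*(ii) Fix a plant satisfying Assumption 1 and a grid with $mn$ intervals, and let $x(t_0)=0$. Some polynomial $v$ gives $\mathcal D=0$ and (3).*

*Proof.* (i) The minors of $\mathcal D$ are analytic on the whole space of triples $(A_F,B,x(0))$. Take $B=0$, $A_F=-\operatorname{diag}(2,4,\dots,2^n)$, and $x(0)=(1,\dots,1)^T$. The functions $1$ and $x_ix_j$, $i\le j$, are then $r+1$ real exponentials with distinct exponents. Any $k$ of them have a nonsingular evaluation matrix at $k$ distinct times. So $\operatorname{rank}\mathcal D=\min(N,r)$ at this triple, and hence almost everywhere. Since (3) requires $\operatorname{rank}\mathcal D<N$, it forces $s=0$.

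(ii) By Lemma 3, the matrices $Z_j$ produced by loops on the $j$th interval span $\mathbb R^{m\times n}$. Choose the loops successively so that $Z_1,\dots,Z_{mn}$ are independent. Then $\mathcal D=0$ and (3) holds. The conditions $x(t_j)=0$ define a closed subspace of finite codimension in $L^2$, in which the polynomials are dense. Independence of the $Z_j$ is an open condition, so $v$ can be taken polynomial. ∎

Part (ii) shows that Corollary 1 must allow exceptional grids, and that Theorem 3 fails without the noise.

## IV. ILLUSTRATIVE EXAMPLES

Both examples are exact calculations.

*Example 1: Double integrator.* Let $y''=u$, $x=(y,y')^T$, $Q=I_2$, $R=1$, and $F=[1\ \ 1]$, so that $v=y''+y'+y$. Sample at zeros of $y$. On the $j$th interval, let $a_j=\int y^2$ and $b_j=\int(y')^2$, and let $d_j$ be the increment of $(y')^2$. Integration by parts gives

$$D_j=\operatorname{diag}(0,d_j),\qquad X_j=\operatorname{diag}(a_j,b_j),\qquad Z_j=[\,a_j-b_j\quad b_j+d_j/2\,].$$

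Three intervals with independent vectors $(a_j,b_j,d_j)$ satisfy (3), whereas the joint regression needs five. The projection removes $d_j$, and (2) at $K_0=F$ becomes

$$k_1(\bar a_\ell-\bar b_\ell)+k_2\bar b_\ell=\bar a_\ell+\bar b_\ell,\qquad \ell=1,2.$$

Hence $K_1=[1\ \ 2]$. This agrees with the Lyapunov equation for $F$, whose solution has $p_{12}=1$ and $p_{22}=2$.

*Example 2: Interval counts.* Take $n=6$ and $m=2$, the dimensions of the benchmark in [3], [5], with the generic indices $(3,3)$. The joint regression needs 33 intervals. The best analytic exploration with generic sampling needs 30, and Algorithm 1 needs 27. Exact steering to the origin at every sampling instant needs 12.

For single-input plants with $n=2,3,4,5,6$, formula (6) gives $\kappa^*=1,2,2,3,4$. The repeated value is caused by the fourth-order relation found in Step 1 of the proof of Theorem 2.

## V. CONCLUSION

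For controllable plants and exact data, we determined how far the critic rank in critic-free PI can fall while the actor remains identified. With analytic exploration and generic sampling instants, the largest deficiency is $\kappa^*$, and it comes from a single conserved quadratic form. With Brownian exploration and causal sampling, it is $n$, and zero-crossing sampling attains it without a model. In both settings, the data must still identify at least $n(n-1)/2$ critic directions. We have not determined the optimum when the sampling instants of a noisy trajectory are chosen with hindsight, or when the plant is only stabilizable.
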